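\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\M}{\mathbb{M}}
\newcommand{\RPF}{\mathrm{RPF}}
\newcommand{\match}{\mathrel{:\cong}}

\begin{document}
\parindent=0in
\parskip=10pt

\title{Relative Probability Under Limits\\
\large A Short Proof of Closure from a Single Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Sklar's theorem that the totally comparable relative probability functions on a finite outcome space form a closed and compact set. We first merge the three axioms into one law: the product around a triangle of outcomes is never below 1 and never above 1. We then observe that a product below 1 involves only finite numbers, and that a product above 1 is its mirror image. Closure follows from the continuity of ordinary real multiplication.
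\end{abstract}

\tableofcontents

\section{Introduction}

Ratios can remember what probabilities forget.

Give three outcomes \(a,b,c\) the weights \(3\epsilon,\,1,\,\epsilon\) and let \(\epsilon\) tend to zero. Both \(a\) and \(c\) end up with probability zero, yet \(a\) remains three times as likely as \(c\). A table of ratios keeps this information. The trouble lies in the rule that makes the table consistent, \(P(a,c)=P(a,b)\,P(b,c)\), which in the limit reads \(3=0\cdot\infty\).

Sklar \cite{sklar} axiomatizes such tables by waiving the rule whenever its right side is indeterminate. His paper culminates in the theorem that the resulting space is closed under limits, and hence compact \cite[Theorems 9.1 and 9.3]{sklar}. We prove both statements in full, using none of that paper's results.

\subsection{Previous Work and Goals}

Relative probabilities with values in \([0,\infty]\) were studied in game theory by Kohlberg and Reny \cite{kohlberg} and by Streufert \cite{streufert}. The closely related space of conditional probability systems was identified with a ball by McLennan \cite{mclennan} and with a permutohedron by Mat\'u\v{s} \cite{matus}; see also Morton \cite{morton}.

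We know of two short routes to the closure theorem. Sklar's treats the axioms one at a time and argues that a violation of each survives small perturbations. The other replaces the axioms by polynomial equations, which appear in the work of Morton \cite{morton} and of Batyrev and Blume \cite[Corollary 1.16 and Definition 1.17]{batyrev}.

Our proof multiplies ratios around a triangle. That idea is classical: for positive finite ratios it is the product rule of choice theory \cite{luce}. As we recall them, McLennan's axioms include a logarithmic version with infinite values, and Streufert writes cancellation laws in the form ``1 belongs to a set-valued product''. We claim neither device. Our contribution is the way they are used to shorten the proof.

First, we let the corners of the triangle coincide, so that a single law contains all three axioms. Second, we sort the failures of this law by whether the product is below or above 1. Each kind of failure avoids one end of \([0,\infty]\), so the indeterminate form drops out of the topological argument. Finally, we set out which steps of the two earlier routes have been removed.

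\section{Preliminaries}

The definitions in this section are those of \cite{sklar}.

\subsection{Magnitudes and the Wildcard}

\begin{definition}
A \textit{magnitude} is an element of \(\M=[0,\infty]\). Adjoining a \textit{wildcard} \(\ast\) gives the set \(\M^*\).
\end{definition}

Reciprocals and products are the usual ones, extended commutatively by
\[
0^{-1}=\infty,\qquad \infty^{-1}=0,\qquad 0\cdot\infty=\ast,\qquad
x\cdot\infty=\infty\ \ (0<x\le\infty),\qquad m\cdot\ast=\ast\ \ (m\in\M^*).
\]
A product of magnitudes, however it is bracketed, is therefore \(\ast\) exactly when both \(0\) and \(\infty\) are factors. The wildcard is unordered: writing \(m<1\) or \(m>1\) implies that \(m\) is a magnitude.

\begin{definition}
We write \(m_1\match m_2\), and say that \(m_1\) is \textit{matched by} \(m_2\), if \(m_2\in\{m_1,\ast\}\).
\end{definition}

\subsection{Relative Probability Spaces}

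\begin{definition}
Let \(\Omega\) be a set of \(K\ge 0\) outcomes. The space \(\RPF(K)\) of \textit{totally comparable relative probability functions} consists of the maps \(P:\Omega\times\Omega\to\M\) that satisfy, for all \(a,b,c\in\Omega\),
\begin{align*}
P(a,a)&=1 &&\text{(identity)},\\
P(a,b)&=P(b,a)^{-1} &&\text{(inverse)},\\
P(a,c)&\match P(a,b)\,P(b,c) &&\text{(composition)}.
\end{align*}
\end{definition}

The topology on \(\M\) is carried over from \([0,1]\) by the bijection \(x\mapsto x/(1+x)\), \(\infty\mapsto1\). Thus \([0,\infty)\) is an open subset with its usual topology. The reciprocal is continuous, because on \([0,1]\) it becomes \(u\mapsto1-u\). We regard \(\RPF(K)\) as a subset of the product space \(\M^{\Omega\times\Omega}\).

\section{From Three Axioms to One}

\begin{lemma}[Triangle Law]
\label{lem:triangle}
A map \(P:\Omega\times\Omega\to\M\) satisfies the three axioms if and only if
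\begin{equation}
\label{eq:triangle}
P(a,b)\,P(b,c)\,P(c,a)\in\{1,\ast\}
\end{equation}
for all outcomes \(a,b,c\), distinct or not.
\end{lemma}

\begin{proof}
Two magnitudes are reciprocal exactly when their product is \(1\) or \(\ast\). Hence \eqref{eq:triangle} says that \(P(a,b)\,P(b,c)\) is either \(\ast\) or \(P(c,a)^{-1}\). Given the inverse axiom, this is the composition axiom.

It remains to derive the first two axioms from \eqref{eq:triangle}. A cube is never \(\ast\), so \(a=b=c\) gives \(P(a,a)^3=1\), which is the identity axiom. Then \(b=c\) gives \(P(a,b)\,P(b,a)\in\{1,\ast\}\), which is the inverse axiom.
\end{proof}

\section{Topology and Limits}

\subsection{Closure and Compactness}

\begin{theorem}[Sklar]
\label{thm:main}
\(\RPF(K)\) is closed in \(\M^{\Omega\times\Omega}\), so it contains all of its limit points. It is also compact.
\end{theorem}

\begin{proof}
By lemma \ref{lem:triangle}, a map lies outside \(\RPF(K)\) exactly when its values \(x,y,z\) around some triangle satisfy \(xyz<1\) or \(xyz>1\).

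The first condition says that \(x,y,z\) are finite and that their ordinary product is less than 1. It is open, because \([0,\infty)\) is open in \(\M\) and real multiplication is continuous. The second condition is the first applied to \(x^{-1},y^{-1},z^{-1}\), so it is open too.

The complement of \(\RPF(K)\) is thus a union of open sets. So \(\RPF(K)\) is a closed subset of the compact cube \(\M^{\Omega\times\Omega}\cong[0,1]^{K^2}\), and is compact.
\end{proof}

\subsection{Comparison with Earlier Proofs}

Both earlier routes are short, so the saving is a matter of a few steps.

\textbf{The perturbation proof.} The proof in \cite{sklar} makes three neighborhood arguments, one for each axiom. For composition, it appeals to a gap between \(P(a,c)\) and \(P(a,b)\,P(b,c)\) and concludes that the axiom also fails nearby. This step relies on two true facts that are left unstated:
\begin{enumerate}
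\item The pairs in \(\M^2\) whose product is not \(\ast\) form an open set. Otherwise a nearby wildcard could make the axiom true again.
\item Multiplication is continuous on that set, including at pairs with one or two infinite entries.
\end{enumerate}
The same two facts are used if one passes to the limit along a sequence instead. Theorem \ref{thm:main} uses neither. It checks that one set of real triples is open and then reflects that set.

\textbf{The polynomial proof.} In the coordinates \(u_{ab}=P(a,b)/(1+P(a,b))\), the axioms become
\[
u_{ab}+u_{ba}=1,\qquad u_{ab}\,u_{bc}\,u_{ca}=u_{ba}\,u_{cb}\,u_{ac},
\]
and closure is immediate. Here the work lies in the translation. One puts composition into the cyclic form \eqref{eq:triangle}, clears denominators when all three ratios are positive and finite, and checks that the cubic equation agrees with the wildcard rule when some ratio is \(0\) or \(\infty\). Our proof finishes directly from the cyclic form, without the equations or the check of their boundary cases.

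\section{Scope and Future Work}

Lemma \ref{lem:triangle} and the proof of closure never use the finiteness of \(\Omega\). Theorem \ref{thm:main} therefore holds on any outcome space, with Tychonoff's theorem (a product of compact spaces is compact) supplying the compactness of the cube. This is a statement about outcomes only. A theory of events on infinite spaces, as proposed in \cite[Section 10.1]{sklar}, would also need an additivity axiom, whose behavior under limits is a separate question.

Like Sklar's theorem, ours concerns totally comparable functions. If \(P\) may itself take the value \(\ast\), the triangle law no longer implies the axioms, since the constant function \(\ast\) obeys it.

\section{Conclusion}

A table of magnitudes can fail to be a relative probability function in just one way: some triangle multiplies to less than 1 or more than 1. Such a failure persists under small changes, and so it cannot first appear in a limit.

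\end{document}
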